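# Dynamic Pricing through Corner Sampling

Claude

*Autonomous unpublished manuscript*

We consider the sampled robust pricing problem of Cohen, Lobel and Perakis (2018), with additive or multiplicative demand shocks in a box and prices that are affine in past shocks. The objective is worst-case revenue, or regret when the hindsight revenue is convex. If the true distribution has likelihood ratio at most $k$ with respect to the uniform one, existing guarantees require of order $k/\epsilon$ scenarios per decision variable to reach violation probability $\epsilon$. We show that sampling the corners of the box lowers this factor to $(k/\epsilon)^{1/3+o(1)}$, uniformly in the horizon. The ratio $k$ may also be measured against any distribution, known or not, whose shocks are centered and unimodal given the past. If unimodality is replaced by a conditional variance bound $\sigma^2<1$ on the unit box, the exponent becomes $1/\log_2(1+\sigma^{-2})$. Neither exponent can be lowered by a sampling distribution on the box that is chosen independently of the instance. Our constants are large, so the gains concern orders of growth.

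*Key words:* dynamic pricing; scenario approach; sample size; hypercontractivity

## 1. Introduction

A firm that prices a fixed inventory over a season often knows the range of its forecast errors but not their distribution. It can then generate artificial demand scenarios and select the policy that does best in the worst of them. The question is how many scenarios are needed before the computed revenue level can be trusted under the true demand.

Cohen, Lobel and Perakis (2018, Theorem 2), henceforth CLP, answer this question when the true distribution is at most $k$ times the sampling distribution. In its sharpest known form, their bound calls for of order

$$\frac{k}{\epsilon}\Big(n_x+\ln\frac1\beta\Big)$$

scenarios. Here $n_x$ is the number of decision variables, $\epsilon$ the tolerated violation probability, and $1-\beta$ the confidence. Both $k$ and $1/\epsilon$ are costly. Likelihood ratios multiply across periods, so $k$ is typically exponential in the horizon $T$. The factor $1/\epsilon$ remains even if the firm samples from the true distribution.

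This bound ignores how revenue depends on the shocks. In particular, it does not use the fact that each price is posted before the shock of its own period is seen. We use that fact to reduce both costs.

### 1.1. Contributions

We keep the sampled problem and the notion of robustness of CLP, and draw the scenarios uniformly from the corners of the uncertainty box. Under Assumptions 1–3 below, which allow static and affine policies, we obtain three results.

(i) *A smaller exponent.* Under the hypothesis of CLP with a uniform reference distribution, the factor $k/\epsilon$ becomes $(k/\epsilon)^{1/3+o(1)}$.

(ii) *A weaker hypothesis.* The reference distribution need not be the sampling distribution, and the firm need not know it. It can be any distribution of unbiased forecast errors, with an exponent that depends on their dispersion. If the true errors are themselves unbiased, then $k=1$, even when they are dependent or discrete.

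(iii) *Matching lower bounds.* The exponents are optimal among bounds that hold for all horizons and use a sampling distribution on the box that does not depend on the instance.

The theorem of CLP permits any dependence on the shocks, whereas ours does not. For example, we do not cover prices that depend on squared shocks.

### 1.2. Literature Review

Sample size bounds for convex scenario programs originate with Calafiore and Campi (2005, 2006), and Campi and Garatti (2008) found the exact bound. Sampling from a distribution other than the true one was studied by Erdoğan and Iyengar (2006), Tseng et al. (2016) and Lam and Li (2019). The closest result to ours is that of Heinlein et al. (2024), who combine the exact bound with a likelihood ratio $k$. Their bound sharpens that of CLP and is our benchmark. Calafiore (2026) gives tight certificates for Wasserstein shifts. These works transfer a guarantee over a neighborhood of the sampling distribution. The risk they certify is therefore no smaller than the risk under that distribution. Ours can be much smaller.

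A second line of work reduces the dependence on $\epsilon$ by making scenarios more severe. Nemirovski and Shapiro (2006) amplify the noise in bi-affine constraints, and Choi et al. (2024) scale the constraints and obtain asymptotic guarantees. We borrow this general idea. Our scenarios, however, stay in the uncertainty set, so the sampled value is never below the robust value. Our constraints are also nonconvex in the shocks. Barmish and Lagoa (1997) compare a class of distributions with a single sampling distribution, but for symmetric convex sets.

Our tools come from analysis on the discrete cube. We use the hypercontractive method of Bonami (1970); see O'Donnell (2014). Its connection with entropy contraction is due to Ahlswede and Gács (1976). Standard lower bounds on the probability that a polynomial exceeds its mean need control of fourth moments (e.g., Veraar 2008), which fails near the boundary of the box. We instead fix a few coordinates, a device used for biased product measures by Bourgain (1999) and Keevash et al. (2024).

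**1.2.1. Structure of the Paper.** Section 2 gives the model, and section 3 compares the sample sizes. Section 4 states the guarantees and lower bounds, and section 5 concludes. The proofs are in the Appendix.

## 2. Model

Consider first two periods with demand $a-bp_t+\delta_t$ and no inventory charges. If $p_1=s_1$ and $p_2=s_2+s_3\delta_1$, revenue equals

$$s_1(a-bs_1+\delta_1)+p_2(a-bp_2)+(s_2+s_3\delta_1)\delta_2 .$$

For $s_3\neq0$, this is neither convex nor concave in $\delta$. Now replace the concave middle term by a tangent. The resulting upper bound is affine in each shock separately, because $p_2$ does not depend on $\delta_2$. Such a function is determined by its values at the corners of the box. The general model has the same property.

### 2.1. Model Definition

We scale the shocks so that $\delta\in U=[-1,1]^T$. Prices must be at least $\underline p\ge0$. CLP take $\underline p=0$, and a positive floor accommodates logarithmic demand. The inventory is $C$, the overbooking fee is $o$, and the salvage value is $v$, where $o\ge v\ge0$.

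**ASSUMPTION 1.** *On $[\underline p,\infty)$, each nominal demand $d_t$ is continuous, non-increasing and convex, and $p\,d_t(p)$ is strictly concave. Realized demand is either $\tilde d_t=d_t(p_t)+\Gamma_t\delta_t$ with $\Gamma_t\ge0$, or $\tilde d_t=d_t(p_t)(1+\Gamma_t\delta_t)$ with $0\le\Gamma_t\le1$.*

A polynomial is *multi-affine* if it is affine in each variable separately.

**ASSUMPTION 2.** *The policy $s$ lies in a finite-dimensional compact convex set $S$. The price $p_t(s,\delta)$ is affine in $s$ and is a multi-affine polynomial in $\delta_1,\dots,\delta_{t-1}$ of degree at most $m-1$.*

Static prices have $m=1$. Affine policies, including the one in the experiments of CLP, have $m=2$. Since $o\ge v$, revenue including the terminal inventory value is

$$\Pi(s,\delta)=\min_{\pi\in\{v,o\}}\Big\{\pi C+\sum_{t=1}^T\big(p_t(s,\delta)-\pi\big)\tilde d_t\Big\}.\tag{1}$$

Let $\Pi^*(\delta)$ be the best revenue in hindsight. The objective $h$ is $\Pi$ (MaxMin), $\Pi-\Pi^*$ (Regret), or $\Pi/\Pi^*$ (Ratio). A decision is $x=(s,z)\in X=S\times Z\subset\mathbb R^{n_x}$, where $Z$ is a compact interval. Its *violation set* $A(x)$ consists of the $\delta\in U$ for which either some price is below $\underline p$, or all prices are admissible and $z>h(s,\delta)$. The robust problem is

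$$\max_{x\in X}\ z\quad\text{s.t.}\quad A(x)=\emptyset .\tag{2}$$

**ASSUMPTION 3.** *The feasible region of (2) has nonempty interior. For Regret and Ratio, $\Pi^*$ is continuous and convex on $U$. For Ratio, also $\Pi^*>0$ and $Z\subset[0,\infty)$.*

With additive shocks, $\Pi^*$ is continuous and convex if there is a $\bar p$ such that every hindsight problem has an optimum with prices in $(\underline p,\bar p]$ and nonnegative demands (Appendix B).

### 2.2. Sampling-Based Optimization

Let $\mathcal P$ be the uniform distribution on $\{-1,1\}^T$. The firm draws $\delta^{(1)},\dots,\delta^{(N)}$ independently from $\mathcal P$ and solves the convex problem

$$\max_{x\in X}\ z\quad\text{s.t.}\quad\delta^{(i)}\notin A(x),\quad i=1,\dots,N.\tag{3}$$

Let $x^N=(s^N,z^N)$ be the optimal solution of least Euclidean norm. Since (3) relaxes (2), $z^N$ is at least the robust value.

**DEFINITION 1.** *For a distribution $\mathcal Q$ on $U$, let $V_{\mathcal Q}(x)=\mathcal Q(A(x))$. When $\mathcal Q$ is the true distribution, $x$ is $\epsilon$-robust if $V_{\mathcal Q}(x)\le\epsilon$.*

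We write $\mathcal Q\le k\mathcal R$ if $\mathcal Q(E)\le k\mathcal R(E)$ for all events $E$, and call $\mathcal R$ the *reference distribution*. In CLP, the reference is the sampling distribution.

**DEFINITION 2.** *A random variable $W\in[-1,1]$ has order $\rho\ge1$ if*

$$\mathbb E\,e^{\rho\theta W}\le(\cosh\theta)^\rho\quad\text{for all }\theta\in\mathbb R.\tag{4}$$

*A distribution $\mathcal R$ on $U$ has order $\rho$ if, for every $t$, the conditional law of $\delta_t$ given $\delta_1,\dots,\delta_{t-1}$ almost surely has order $\rho$. It is unbiased if these conditional laws have mean zero.*

For integer $\rho$, condition (4) compares $W$ with the average of $\rho$ random signs. It follows from simple information about the forecast errors.

**PROPOSITION 1.** *Let $W\in[-1,1]$ have mean zero.*

*(i) If $W$ has a unimodal density, it has order $3$.*

*(ii) If $\mathbb EW^2\le\sigma^2$ with $0<\sigma\le1$, it has order $\log_2(1+\sigma^{-2})$.*

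*These orders cannot be increased for, respectively, the uniform law and the centered law on $\{-\sigma^2,1\}$.*

## 3. Model Performance

Table 1 compares the likelihood ratio bound with the guarantees of section 4 for affine policies. The comparison is analytical. The $o(1)$ terms vanish as $k/\epsilon\to\infty$, uniformly in $T$.

**Table 1. Factor Multiplying $n_x+\ln(1/\beta)$ in the Sample Size, up to Constants**

| Information on $\mathcal Q$ | Likelihood ratio bound | Corner sampling |
|---|---|---|
| At most $k$ times uniform on $U$ | $k/\epsilon$ | $(k/\epsilon)^{1/3+o(1)}$ |
| Unbiased, unimodal conditional densities | no finite bound | $(1/\epsilon)^{1/3+o(1)}$ |
| Unbiased, conditional variances at most $\sigma^2\in(0,1)$ | no finite bound | $(1/\epsilon)^{1/\log_2(1+\sigma^{-2})+o(1)}$ |
| Unbiased | no finite bound | $T^2/\epsilon$ |

In the last three rows, no sampling distribution bounds the whole class with a finite ratio. Indeed, each class contains the uniform law on $[-2^{-j},2^{-j}]^T$ for all large $j$. These laws give mass $1/2$ to the disjoint sets $\{2^{-j-1}<|\delta_1|\le2^{-j}\}$.

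For a concrete case, take independent normal errors with standard deviation $7.5$, truncated to $[-15,15]$.

- If they are centered, their ratio to the uniform law is about $1.67^T$. Our bound applies with $\mathcal R=\mathcal Q$ and $k=1$, so the exponential factor disappears.
- If the normal mean is $5$, as in section 3.2 of CLP, the ratio is about $1.76^T$. The first row lowers the growth to about $1.21^T$.

We do not claim a numerical gain for short horizons and moderate $\epsilon$.

## 4. Theoretical Guarantees

We first describe the violation sets. We then compare their probabilities under $\mathcal Q$ and $\mathcal P$, deduce the sample size, and show that the exponents are optimal.

### 4.1. Structure and Convergence

**PROPOSITION 2.** *Under Assumptions 1–3, for every $x\in X$ and $\delta^0\in A(x)$ there is a multi-affine polynomial $f$ of degree at most $m$ such that $f(\delta^0)>0$ and $\{\delta\in U:f(\delta)>0\}\subset A(x)$.*

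A multi-affine polynomial attains its maximum over $U$ at a corner. Hence every nonempty violation set contains a corner, and almost surely $x^N$ solves (2) exactly for all large $N$. That argument requires all $2^T$ corners. The next results apply long before they have been drawn.

### 4.2. Probabilistic Guarantees of the Sampled Solution

**THEOREM 1.** *Let Assumptions 1–3 hold, let $\mathcal P$ be uniform on the corners of $U$, and let $\mathcal Q\le k\mathcal R$.*

*(i) If $\mathcal R$ has order $\rho$ and $1\le r<\rho$, then*

$$V_{\mathcal Q}(x)\le kM_1\,V_{\mathcal P}(x)^r\quad\text{for all }x\in X,$$

*where $M_1\ge1$ depends only on $m$, $\rho$ and $r$.*

*(ii) If $\mathcal R$ is unbiased with conditional variances at most $\sigma^2\le1$, then*

$$V_{\mathcal Q}(x)\le kM_2\,\Delta^m\,V_{\mathcal P}(x)\quad\text{for all }x\in X,$$

*where $\Delta=\min\{T,(1-\sigma^2)^{-1}\}$ and $M_2\ge1$ depends only on $m$.*

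The proof studies the multi-affine function that interpolates the indicator of $A(x)$ at the corners. At every point of $A(x)$, this function and its derivatives up to order $m$ cannot all be small. A hypercontractive inequality shows that such points are rare under $\mathcal R$.

**THEOREM 2.** *Let $\epsilon\in(0,1)$ and $N\ge n_x$. Under the hypotheses of Theorem 1, set $\alpha=(\epsilon/(kM_1))^{1/r}$ in case (i) and $\alpha=\epsilon/(kM_2\Delta^m)$ in case (ii). Then*

$$\mathcal P^N\big(V_{\mathcal Q}(x^N)>\epsilon\big)\le\sum_{i=0}^{n_x-1}\binom Ni\alpha^i(1-\alpha)^{N-i}.\tag{5}$$

**COROLLARY 1.** *In the setting of Theorem 2, $x^N$ is $\epsilon$-robust with probability at least $1-\beta$ whenever $N\ge(2/\alpha)(n_x+\ln(1/\beta))$. In case (i), this condition is*

$$N\ge2\Big(\frac{M_1k}{\epsilon}\Big)^{1/r}\Big(n_x+\ln\frac1\beta\Big).$$

The bound of Heinlein et al. (2024) is the right side of (5) with $\alpha=\epsilon/k$. Its first term alone forces $N\ge(1-\beta)k/\epsilon$. For $r>1$, Corollary 1 is therefore of strictly smaller order in $k/\epsilon$. This remains so when the benchmark samples from the true distribution and both bounds have $k=1$. Table 1 follows from Corollary 1 and Proposition 1 by letting $r$ approach $\rho$.

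### 4.3. Optimality of the Guarantees

The next theorem shows that the exponent $1/\rho$ cannot be lowered, even for static prices.

**THEOREM 3.** *Let $W\in[-1,1]$ be centered, and suppose that it does not have order $\rho'$, where $\rho'>1$. Let $k\ge1$ and $\epsilon\in(0,1)$, with $\epsilon/k$ sufficiently small. Then there is a horizon $T$ such that, for every sampling distribution $\mathcal P'$ on $U$, there exist*

- *a MaxMin instance with static prices and linear demand,*
- *a reference $\mathcal R$ with independent coordinates, each distributed as $W$ or $-W$, and*
- *a distribution $\mathcal Q\le k\mathcal R$,*

*for which the solution based on $N$ samples from $\mathcal P'$ is $\epsilon$-robust with probability at most $N(\epsilon/k)^{1/\rho'}$.*

Applying this theorem to the two extremal laws of Proposition 1 shows that the exponents in the first three rows of Table 1 are optimal. For affine policies without variance information, the factor $T^2$ in Theorem 1(ii) is also of the right order.

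**PROPOSITION 3.** *For every even $T$ and every distribution $\mathcal P'$ on $U$, there are a MaxMin instance with linear demand and affine policies, a decision $x$, and an unbiased $\mathcal R$ such that $V_{\mathcal R}(x)>(T^2/16)\,V_{\mathcal P'}(x)$.*

This example uses exponentially small probabilities. It does not show that the sample size must grow like $T^2$ when $\epsilon$ is fixed.

## 5. Conclusion

For box uncertainty and the pricing models of section 2, corner sampling replaces the factor $k/\epsilon$ by $(k/\epsilon)^{1/\rho+o(1)}$ whenever the reference distribution has order $\rho>1$. The ratio $k$ then measures only the departure from such a reference. Three questions remain open: whether the constants can be made practical, whether the $o(1)$ can be removed, and what holds for policies that are nonlinear in a single shock.

## Appendix A: Notation and Standard Facts

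We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The letter $\omega$ denotes a uniform random sign, or a vector of independent such signs, independent of everything else. For $I\subset\{1,\dots,T\}$, let $\xi_I=\prod_{t\in I}\xi_t$, and let $\partial_I$ be the mixed derivative in the coordinates of $I$. A multi-affine $F$ satisfies

$$F(\delta+\xi)=\sum_I\partial_IF(\delta)\,\xi_I.\tag{6}$$

We use two standard forms of hypercontractivity (O'Donnell 2014, Chapters 9–10):

$$\|a+b\omega\|_q^2\le a^2+(q-1)b^2\qquad(a,b\in\mathbb R,\ q\ge2),\tag{7}$$

$$\|F(\omega)\|_2\le e^j\|F(\omega)\|_1\qquad(F\text{ multi-affine of degree at most }j).\tag{8}$$

For $|\mu|\le1$, define

$$\Lambda(\mu)=\sup_\theta\{\theta\mu-\ln\cosh\theta\}=\sum_{j\ge1}\frac{\mu^{2j}}{2j(2j-1)}.$$

## Appendix B: Proofs of Propositions 1 and 2

*Proof of Proposition 1.* (i) Let $\varphi$ be the density. Unless $W$ is uniform, $\{\varphi>1/2\}$ is an interval of positive length. For a convex $\psi$, let $\ell$ be the affine function that agrees with $\psi$ at the endpoints of this interval. Then $(\psi-\ell)(\varphi-1/2)\le0$ almost everywhere on $[-1,1]$. Also $\int\ell\,(\varphi-1/2)=0$, since both densities are centered. Thus the uniform law maximizes $\mathbb E\psi(W)$, and

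$$\mathbb Ee^{3\theta W}\le\frac{\sinh3\theta}{3\theta}\le\frac{\cosh3\theta+3\cosh\theta}{4}=\cosh^3\theta .$$

The second inequality holds term by term, because $9^j/(2j+1)\le(9^j+3)/4$ for all $j\ge0$.

(ii) Let $\rho=\log_2(1+\sigma^{-2})$. By symmetry, take $\theta>0$. We start with the argument of Bennett (1962). The quadratic tangent to $u\mapsto e^{\rho\theta u}$ at $-\sigma^2$ and equal to it at $1$ is convex and majorizes it for $u\le1$. Hence $\mathbb Ee^{\rho\theta W}$ is at most its value under the centered law on $\{-\sigma^2,1\}$, which puts mass $2^{-\rho}$ at $1$. With $w=e^{-2\theta}$, it remains to show that

$$(2^\rho-1)\,w^{\rho2^{\rho-1}/(2^\rho-1)}\le(1+w)^\rho-1 .$$

As functions of $\ln w$, the logarithm of the left side is the tangent at $w=1$ to the logarithm of the right side. The latter is convex, because the reciprocal of its derivative is

$$\int_0^1\Big(\frac{1+uw}{1+w}\Big)^{\rho-1}du,$$

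which is non-increasing in $w$.

Finally, expanding (4) at $\theta=0$ gives $\mathbb EW=0$ and $\mathbb EW^2\le1/\rho$. Letting $\theta\to\infty$ gives $\Pr(W=1)\le2^{-\rho}$. These bounds prove the two optimality claims. ∎

*Proof of Proposition 2.* If $p_t(s,\delta^0)<\underline p$ for some $t$, take $f=\underline p-p_t(s,\cdot)$.

Otherwise, let $\pi$ attain the minimum in (1) at $\delta^0$. The function $(p-\pi)d_t(p)$ is continuous and concave on $[\underline p,\infty)$. It therefore has affine majorants $L_t$ whose value at $p_t(s,\delta^0)$ is arbitrarily close to its own. In the additive and multiplicative cases, respectively, put

$$\bar\Pi=\pi C+\sum_t\big[L_t(p_t)+(p_t-\pi)\Gamma_t\delta_t\big],\qquad\bar\Pi=\pi C+\sum_t(1+\Gamma_t\delta_t)L_t(p_t).$$

Since $p_t$ does not involve $\delta_t$, the polynomial $\bar\Pi$ is multi-affine of degree at most $m$. It is at least $\Pi$ wherever all prices are admissible.

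For Regret and Ratio, also choose an affine minorant $\ell$ of $\Pi^*$ that is nearly exact at $\delta^0$. For the three objectives, take

$$f=z-\bar\Pi,\qquad f=z+\ell-\bar\Pi,\qquad f=z\ell-\bar\Pi .$$

If the approximations are close enough, then $f(\delta^0)>0$. At any $\delta\in U$ with $f(\delta)>0$, either a price is inadmissible or $z>h(s,\delta)$. ∎

*The sufficient condition following Assumption 3.* The function $\Pi^*$ is continuous, being the maximum of a continuous function over a fixed compact set of prices. Assumption 1 makes $d_t$ strictly decreasing, with a convex inverse.

Fix $\delta^0$, and let $q_t\ge0$ be the optimal hindsight sales. For $\delta$ near $\delta^0$, the prices $d_t^{-1}(q_t-\Gamma_t\delta_t)$ are admissible and produce the same sales. Their revenue is convex in $\delta$, is at most $\Pi^*$, and equals $\Pi^*$ at $\delta^0$. Thus $\Pi^*$ satisfies the midpoint inequality on all short segments centered at $\delta^0$. If $\Pi^*$ exceeded one of its chords, that inequality would fail at the leftmost point of maximal excess. Hence $\Pi^*$ is convex. ∎

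## Appendix C: Proof of Theorem 1

Fix $x$ and write $A=A(x)$. Let $H$ be the multi-affine polynomial that equals $\mathbf 1_A$ on $\{-1,1\}^T$.

**LEMMA 1.** *There is $c_m\in(0,1]$, depending only on $m$, such that*

$$\sum_{|K|\le m}\big(\partial_KH(\delta)\big)^2\ge c_m^2\quad\text{for all }\delta\in A .$$

*Proof.* Fix $\delta\in A$, and take $f$ from Proposition 2. Let $G$ be the multi-affine polynomial that equals $\mathbf 1\{f>0\}$ at the corners. Let $Y$ be a random corner with independent coordinates and mean $\delta$, and set $\xi=Y-\delta$. Every multi-affine $F$ satisfies $F(\delta)=\mathbb EF(Y)$, and the products $\xi_I$ are orthogonal.

Let $\eta$ be the maximum of $G$ over the points of $U$ that differ from $\delta$ in at most $m$ coordinates. Since $\mathbb Ef(Y)>0$, we have $\eta\ge G(\delta)>0$. We will bound $\eta$ from below in terms of $m$. Put $a_I=\partial_If(\delta)$, $g_I=\partial_IG(\delta)$, and

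$$\Sigma_f=\Big(\sum_Ia_I^2\xi_I^2\Big)^{1/2},\qquad\Sigma_G=\Big(\sum_Ig_I^2\xi_I^2\Big)^{1/2}.$$

*Step 1: $\mathbb E\Sigma_f\le B_m\mathbb E|f(Y)|$ for a constant $B_m\ge1$.* This is a classical symmetrization estimate (see de la Peña and Giné 1999), and we include a proof.

Let $f_j=\sum_{|I|=j}a_I\xi_I$. Form $Y^*$ by independently keeping each coordinate of $Y$ with probability $\lambda$ and resampling it otherwise. Then $\sum_j\lambda^jf_j=\mathbb E[f(Y^*)\mid Y]$ has $L^1$ norm at most $\mathbb E|f(Y)|$. Polynomial interpolation at $\lambda=0,1/m,\dots,1$ gives $\mathbb E|f_j|\le B_m'\mathbb E|f(Y)|$, where $B'_m$ depends only on $m$.

Let $\xi'$ be an independent copy of $\xi$. The vector with coordinates $\frac12(\xi_t+\xi_t')+\frac12\omega_t(\xi_t-\xi_t')$ has the law of $\xi$. Substituting it into $f_j$ gives a polynomial in $\omega$ of degree at most $j$. Its coefficients of degree $j$ are $2^{-j}a_I(\xi-\xi')_I$. By (8), and then Jensen's inequality in $\xi'$,

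$$(2e)^j\,\mathbb E|f_j|\ge\mathbb E\Big(\sum_{|I|=j}a_I^2(\xi-\xi')_I^2\Big)^{1/2}\ge\mathbb E\Big(\sum_{|I|=j}a_I^2\xi_I^2\Big)^{1/2}.$$

Summing over $0\le j\le m$ proves the claim.

*Step 2: if $|I|\le m$, then $\mathbb E[\Sigma_G^2\mid(Y_t)_{t\in I}]\le5^m\eta$.* For $K\subset I$, the value $\partial_KG(Y)$ is a signed average of $G$ over the corners obtained from $Y$ by resetting the coordinates in $K$. Since $G^2=G$ at the corners, its square is at most the unsigned average. Each term of that average has expectation at most $\eta$. By (6) and orthogonality,

$$\sum_{J\cap K=\emptyset}g_{K\cup J}^2\,\mathbb E\xi_J^2=\mathbb E\big(\partial_KG(Y)\big)^2\le\eta .$$

Using $|\xi_t|\le2$, we conclude that

$$\mathbb E[\Sigma_G^2\mid(Y_t)_{t\in I}]=\sum_{K\subset I}\xi_K^2\sum_{J\cap I=\emptyset}g_{K\cup J}^2\,\mathbb E\xi_J^2\le\eta\sum_{K\subset I}4^{|K|}\le5^m\eta .$$

*Step 3: a lower bound on $\eta$.* Let $u=(2\cdot5^m\eta)^{1/2}$ and $E=\{\Sigma_G\le u\}$. For $|I|\le m$, Step 2 and Markov's inequality give $\Pr(E\mid(Y_t)_{t\in I})\ge1/2$. Hence $\mathbb E\xi_I^2\le2\mathbb E[\xi_I^2\mathbf 1_E]$. Since $\mathbb Ef(Y)>0$, and $a_I=0$ for $|I|>m$,

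$$\begin{aligned}\tfrac12\mathbb E|f(Y)|&\le\mathbb E[f(Y)G(Y)]=\sum_Ia_Ig_I\,\mathbb E\xi_I^2\\&\le2\,\mathbb E\Big[\mathbf 1_E\sum_I|a_Ig_I|\,\xi_I^2\Big]\le2\,\mathbb E[\mathbf 1_E\Sigma_f\Sigma_G]\le2uB_m\,\mathbb E|f(Y)| .\end{aligned}$$

Therefore $\eta\ge\eta_m:=(32\cdot5^mB_m^2)^{-1}$.

*Step 4: passing to $H$.* We have $H\ge G$ at the corners, and hence on $U$. So $H(\delta')\ge\eta_m$ at some $\delta'\in U$ that differs from $\delta$ only on a set $I$ with $|I|\le m$. By (6) and the Cauchy–Schwarz inequality,

$$\eta_m\le\sum_{K\subset I}2^{|K|}|\partial_KH(\delta)|\le5^{m/2}\Big(\sum_{|K|\le m}\big(\partial_KH(\delta)\big)^2\Big)^{1/2}.$$

Take $c_m=5^{-m/2}\eta_m$. ∎

The next lemma concerns a single period. The added noise $\tau\omega$ will let us control the derivatives of $H$.

**LEMMA 2.** *Let $W$ have order $\rho>1$. Let $\kappa\ge2\rho/(\rho-1)$, $q=\rho(\kappa-2)$, and $\tau=\big((\rho-1)/(\rho\kappa)^3\big)^{1/2}$. Then $q\ge\kappa>2$, and*

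$$\|a+b(W+\tau\omega)\|_q\le\|a+b\omega\|_\kappa\quad\text{for all real }a,b.$$

*Proof.* The inequalities $q\ge\kappa>2$ follow from the choice of $\kappa$. Put $D=\|a+b\omega\|_\kappa$ and $q_1=\rho(\kappa-1)$. We first prove that

$$\|a+bW\|_{q_1}\le D.\tag{9}$$

If $|a|<|b|$, then $|a+bW|\le|b+aW|$, and exchanging $a$ and $b$ leaves $D$ unchanged. After changing both signs if needed, we may thus assume $a\ge|b|$ and $a>0$.

Define $\Phi=(a+bW)^{q_1}/\mathbb E(a+bW)^{q_1}$ and $\mu=\mathbb E[\Phi W]$. The entropy inequality gives $\mathbb E[\Phi\ln\Phi]\ge\rho\theta\mu-\ln\mathbb Ee^{\rho\theta W}$ for every $\theta$. By (4), it follows that $\mathbb E[\Phi\ln\Phi]\ge\rho\Lambda(\mu)$. Jensen's inequality then yields

$$\ln\mathbb E(a+bW)^{q_1}=q_1\mathbb E[\Phi\ln(a+bW)]-\mathbb E[\Phi\ln\Phi]\le q_1\ln(a+b\mu)-\rho\Lambda(\mu).\tag{10}$$

Let $\kappa'=\kappa/(\kappa-1)\in(1,2)$. For $j\ge1$ we have $0\le\binom{\kappa'}{2j}\le\frac{\kappa'(\kappa'-1)}{2j(2j-1)}$. The binomial series therefore gives $\mathbb E(1+\mu\omega)^{\kappa'}\le1+\kappa'(\kappa'-1)\Lambda(\mu)$. By Hölder's inequality,

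$$a+b\mu=\mathbb E[(a+b\omega)(1+\mu\omega)]\le D\,e^{\Lambda(\mu)/(\kappa-1)} .$$

Substituting this into (10) proves (9).

Next, define $\lambda\in(0,1)$ by $1/q=(1-\lambda)/q_1+\lambda/2$. Then $\lambda\ge2(1/q-1/q_1)\ge1/(\rho\kappa^2)$. Since $\mathbb EW=0$, $\mathbb EW^2\le1/\rho$ and $D^2\ge a^2+b^2$, we have $\|a+bW\|_2^2\le D^2-(1-1/\rho)b^2$. Hölder's inequality and the arithmetic–geometric mean inequality give

$$\|a+bW\|_q^2\le(1-\lambda)\|a+bW\|_{q_1}^2+\lambda\|a+bW\|_2^2\le D^2-\frac{\rho-1}{\rho^2\kappa^2}\,b^2 .$$

Finally, apply (7) conditionally on $W$, followed by the triangle inequality in $L^{q/2}$:

$$\|a+b(W+\tau\omega)\|_q^2\le\|a+bW\|_q^2+(q-1)\tau^2b^2\le D^2 .$$

The last step uses $q-1\le\rho\kappa$. ∎

The usual tensorization argument extends to dependent periods.

**LEMMA 3.** *Let $1\le\kappa\le q$, and let $\zeta_1,\dots,\zeta_T$ be bounded and adapted to a filtration $(\mathcal F_t)$. Suppose that, almost surely, $\mathbb E[|a+b\zeta_t|^q\mid\mathcal F_{t-1}]\le\|a+b\omega\|_\kappa^q$ for all $t$, $a$ and $b$. Then $\|F(\zeta)\|_q\le\|F(\omega)\|_\kappa$ for every multi-affine $F$.*

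*Proof.* We use induction on $T$, the case $T=0$ being trivial. Let $F_\pm=F(\zeta_1,\dots,\zeta_{T-1},\pm1)$. Condition on $\mathcal F_{T-1}$, and then use the triangle inequality in $L^{q/\kappa}$:

$$\|F(\zeta)\|_q^\kappa\le\big\|\tfrac12|F_+|^\kappa+\tfrac12|F_-|^\kappa\big\|_{q/\kappa}\le\tfrac12\|F_+\|_q^\kappa+\tfrac12\|F_-\|_q^\kappa .$$

By the induction hypothesis, the right side is at most $\|F(\omega)\|_\kappa^\kappa$. ∎

*Proof of Theorem 1.* Let $0<\tau\le1$ and $q\ge2$. For fixed $\delta\in A$, Equation (6) and Lemma 1 give

$$\mathbb E_\omega H(\delta+\tau\omega)^2=\sum_K\tau^{2|K|}\big(\partial_KH(\delta)\big)^2\ge c_m^2\tau^{2m}.$$

Now let $\delta\sim\mathcal R$ and $\zeta=\delta+\tau\omega$. By Jensen's inequality in $\omega$,

$$\mathcal R(A)\le(c_m\tau^m)^{-q}\,\mathbb E|H(\zeta)|^q.\tag{11}$$

We use the filtration generated by the pairs $(\delta_t,\omega_t)$. Note that $\mathbb E|H(\omega)|^\kappa=\mathcal P(A)$ for every $\kappa\ge1$.

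(i) Choose $\kappa=2\rho/(\rho-r)$, and take $q$ and $\tau$ from Lemma 2. Then $q/\kappa=r$. Apply Lemma 2 to each conditional law, and then Lemma 3, to get $\mathbb E|H(\zeta)|^q\le\mathcal P(A)^r$. Since $\mathcal Q(A)\le k\mathcal R(A)$, the claim follows from (11) with $M_1=(c_m\tau^m)^{-q}$.

(ii) If $\sigma<1$, take $\tau^2=1-\sigma^2$. Each $\zeta_t$ has conditional mean zero and conditional variance at most one. Lemma 3 thus applies with $\kappa=q=2$, and (11) gives

$$\mathcal R(A)\le c_m^{-2}(1-\sigma^2)^{-m}\,\mathcal P(A).$$

For any $\sigma\le1$, Lemma 3 also applies to $\delta$ itself with $\kappa=q=2$. Together with Parseval's identity, it gives

$$\mathbb E\big(\partial_KH(\delta)\big)^2\le\mathbb E\big(\partial_KH(\omega)\big)^2\le\mathcal P(A).$$

There are at most $(2T)^m$ sets $K$ with $|K|\le m$. Lemma 1 therefore yields $\mathcal R(A)\le c_m^{-2}(2T)^m\mathcal P(A)$. Take $M_2=2^mc_m^{-2}$. ∎

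## Appendix D: Proofs of Theorem 2 and Corollary 1

We use the main theorem of Campi and Garatti (2008). It concerns a scenario program in $\mathbb R^{n_x}$ with a linear objective and closed convex constraints. Suppose that every finite subproblem has a feasible region with nonempty interior and a unique solution, possibly after convex tie-breaking. Then, for any sampling distribution, the probability that the solution has violation probability above $\alpha$ under that distribution is at most the right side of (5).

In (3), the function $h$ is continuous and concave in $s$ on the admissible policies, and $X$ is compact. Assumption 3 supplies the interior point. The theorem therefore bounds $\mathcal P^N(V_{\mathcal P}(x^N)>\alpha)$. Theorem 1 holds for all decisions at once, so $V_{\mathcal Q}(x^N)>\epsilon$ implies $V_{\mathcal P}(x^N)>\alpha$. This proves Theorem 2.

For Corollary 1, let $B$ be binomial with parameters $N$ and $\alpha$. Then

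$$\Pr(B<n_x)\le2^{n_x}\,\mathbb E2^{-B}=2^{n_x}(1-\alpha/2)^N\le e^{n_x-N\alpha/2}\le\beta .\qquad∎$$

## Appendix E: Proofs of Theorem 3 and Proposition 3

*Proof of Theorem 3.* Let $L(u)=\ln\mathbb Ee^{uW}$. After replacing $W$ by $-W$ if needed, there is $\theta>0$ with $L(\rho'\theta)>\rho'\ln\cosh\theta$. In particular, $W$ is not constant, and $\mu=L'(\rho'\theta)$ lies in $(0,1)$. The Cramér rate of $W$ at $\mu$ satisfies

$$L^*(\mu)=\rho'\theta\mu-L(\rho'\theta)<\rho'\Lambda(\mu).$$

Choose $\mu'\in(0,\mu)$ with $L^*(\mu)<\rho'\Lambda(\mu')$, and set

$$T=\Big\lceil\frac{\ln(k/\epsilon)}{\rho'\Lambda(\mu')}\Big\rceil .$$

For every $\delta\in U$ we have $\mathbb Ee^{u\,\omega\cdot\delta}\le(\cosh u)^T$. Chernoff's bound gives $\Pr(\omega\cdot\delta>\mu'T)\le e^{-T\Lambda(\mu')}$. Averaging over $\delta\sim\mathcal P'$, we find a corner $b$ such that

$$\mathcal P'(b\cdot\delta>\mu'T)\le(\epsilon/k)^{1/\rho'}.\tag{12}$$

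Let $\mathcal R$ be the law of $(b_tW_t)_{t\le T}$, where the $W_t$ are independent copies of $W$. Let $E=\{b\cdot\delta\ge\mu T\}$. By Cramér's theorem, $\mathcal R(E)=e^{-TL^*(\mu)+o(T)}$, which exceeds $\epsilon/k$ when $\epsilon/k$ is small. Define $\mathcal Q$ by a density with respect to $\mathcal R$ that equals $\min\{k,1/\mathcal R(E)\}$ on $E$ and is constant elsewhere. Then $\mathcal Q\le k\mathcal R$ and $\mathcal Q(E)>\epsilon$.

Take $\tilde d_t=5-p_t+\delta_t$, $o=v=2$ and $\underline p=0$. Use static prices $p_t=s_t$, restricted by $|s_t-2+b_t|\le\gamma$ with $\gamma=(\mu-\mu')/3$. Let $Z$ contain all possible revenues in its interior. Then

$$|\Pi(s,\delta)-\Pi(s,0)+b\cdot\delta|\le\gamma T\quad\text{for all }s\in S,\ \delta\in U.$$

Suppose that no sample satisfies $b\cdot\delta>\mu'T$. Then $z^N\ge\Pi(s^N,0)-(\mu'+\gamma)T$. On $E$, however,

$$\Pi(s^N,\delta)\le\Pi(s^N,0)-(\mu-\gamma)T<z^N,$$

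so $V_{\mathcal Q}(x^N)>\epsilon$. The result follows from (12) and a union bound. ∎

*Proof of Proposition 3.* Split the periods into two consecutive blocks of length $n=T/2$. For a corner $b$, put $u_t=(1-b_t\delta_t)/2\in[0,1]$. In block $j$, let $y_j=\sum_tu_t$ and $e_j=\sum_{t<t'}u_tu_{t'}$. Define the multi-affine quadratic

$$f_b=(1-y_1)(1-y_2)-e_1-e_2 .$$

If $y_j\ge1$, then $2e_j\ge y_j^2-y_j\ge(y_j-1)^2$. Hence $f_b\le0$ when both $y_j\ge1$, and clearly also when exactly one is. So $f_b>0$ forces $y_1<1$ and $y_2<1$.

For fixed $\delta$, any two sign patterns on block $j$ with $y_j<1$ are at Hamming distance less than two. There are therefore at most two such patterns per block, and at most four corners $b$ with $f_b(\delta)>0$. Consequently, some $b$ satisfies $\mathcal P'(f_b>0)\le4\cdot2^{-T}$. Fix this $b$.

Define $\mathcal R$ block by block, for a small $\gamma>0$. Up to and including the first nonzero value in the block, draw $u_t$ from $\{0,1-\gamma\}$ with conditional mean $1/2$. Afterwards, draw it uniformly from $\{0,1\}$. This distribution is unbiased. There are $(n+1)^2$ paths with at most one nonzero value per block, and $f_b\ge\gamma^2$ on each of them. Each has probability tending to $2^{-T}$ as $\gamma\to0$. For small $\gamma$, we thus have $\mathcal R(f_b\ge\gamma^2)>n^22^{-T}$.

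It remains to realize this event in the pricing model. Write $f_b=c_0+\sum_t(2+\delta_t)\ell_t$, where $\ell_t$ is affine in $\delta_1,\dots,\delta_{t-1}$. Take $\underline p=0$, $o=v=\pi$ and $p_t=\pi-\ell_t$, with $\pi>0$ large enough that all prices are positive. Let $\tilde d_t=2+\lambda(\pi-p_t)+\delta_t$ and $z=\pi C+c_0-\gamma^2/2$. By (1),

$$z-\Pi=f_b+\lambda\sum_t\ell_t^2-\gamma^2/2 .$$

For small $\lambda>0$, it follows that $\{f_b\ge\gamma^2\}\subset A(x)\subset\{f_b>0\}$ within $U$. Therefore

$$V_{\mathcal R}(x)>n^22^{-T}\ge\frac{T^2}{16}\,V_{\mathcal P'}(x).\qquad∎$$
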